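# Learning Warm Starts for Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn the starting point of an interior-point method from a sequence of linear or semidefinite programs whose constraints and objectives may all change. A cold start takes $O(\sqrt nL)$ Newton steps, where $n$ is the size of the variable and $L$ is logarithmic in the accuracy. We give a path-following method that starts from any positive definite, possibly infeasible prediction and takes $O(L\ell)$ steps, where $\ell\in[1,\sqrt n]$ is an asymmetric prediction error. Although $\ell$ is non-convex and violates the triangle inequality, a reweighted average of past solutions is constant-competitive with the best fixed or slowly moving prediction on every sequence. For example, if the solutions vary in only $k$ unknown directions, then $\sqrt k$ replaces $\sqrt n$ in the average step count. For i.i.d. instances, $\tilde\Theta(\sqrt{nk})$ samples are necessary and sufficient to reach error $O(\sqrt k)$, even though a semidefinite prediction has order $n^2$ parameters.

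## 1 Introduction

Algorithms with predictions [17] use experience on past instances to solve new ones faster. Learned warm starts provably accelerate algorithms for matching [5], shortest paths [3], flows [4], and discrete convex minimization [21]. Such results have two parts: a runtime bound in terms of a prediction error, and a method that learns to make this error small [12].

Interior-point methods (IPMs), the standard polynomial-time solvers for linear programs (LPs) and semidefinite programs (SDPs), have lacked such a result. They have long been difficult to warm-start [9, 26], because a solution lies near the boundary of the cone, where Newton steps are tiny. Learned starts can help in experiments [8, 15], yet a solver can stall even when it is given the exact primal optimum [25]. To our knowledge, it has been open whether one can learn a start that provably reduces the $\sqrt n$ factor in the step count when the active set changes between instances. We show that one can.

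We ask for a method that (a) is never slower than the cold-start bound by more than a constant, (b) is much faster when most solutions are similar, and (c) learns from a number of instances that grows only logarithmically with the inverse accuracy. The last requirement matters because high accuracy is the main reason to use an IPM.

### 1.1 Main contributions

Our first result is a two-phase path-following method whose step count is controlled by an explicit error $\ell$ of a primal prediction (Theorem 2.1). Overestimating a variable by any factor adds at most one to $\ell^2$, while underestimating it by a large factor $\lambda$ adds about $\lambda$.

Our main result is an online algorithm that learns this error (Theorem 2.2). It stores one matrix and needs no knowledge of how the instances are related. As an example, suppose that on all but a $\delta$-fraction of $T$ instances, the solutions agree to relative precision $\sigma$ on an unknown subspace of codimension $k\ge1$. Then our average number of Newton steps is

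$$O\Big(L\big(\sqrt k+(\sigma+\delta)\sqrt n\big)+n^{3/2}L^2/T\Big).\tag{1}$$

The other instances are arbitrary, as is the behavior in the remaining $k$ directions.

Finally, we prove lower bounds. No short-step method improves the term $L\sqrt k$ (Proposition 3.1), and our sample complexity for $\ell$ is optimal up to a logarithm (Theorem 3.1).

### 1.2 Related work

Classical analyses of IPM warm starts bound the work from a given point or after a perturbation of the data [7, 23, 26], and Harish [10] studies sequences of second-order cone programs. These works do not learn the start. Improved barriers reduce the LP step count to roughly the square root of the rank [14], regardless of whether instances are similar. Sambharya et al. [22] prove generalization bounds for learned starts of fixed-point iterations.

Nesterov and Todd [20] compare short-step methods with Riemannian geodesics. Bounding the length of a path by a change in function value is due to Nesterov and Nemirovski [19] and Dvurechensky and Nesterov [6], and our Lemma A.2 is a version of their argument. We combine it with a Bregman projection so that the constraints may change.

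Blum and Srinivas [2] compete with moving warm starts when the runtime is a metric, which ours is not. Khodak et al. [11] learn initializations by averaging past optima when performance is bounded by a Bregman divergence, and Khodak et al. [13] extend this technique to self-concordant barriers. Their regret grows with a bound on the barrier's derivatives, which here is polynomial in the inverse accuracy. Plain averaging is also sensitive to outliers (Section 3.2).

We instead downweight distant solutions, as robust estimators of scatter do [16]. Our analysis uses the S-divergence [24] as a potential, together with the variational formula for the Bures distance [1].

## 2 Learning the initializations of interior-point methods

Let $\mathbb S$ be the symmetric $n\times n$ matrices with a fixed block-diagonal pattern; LPs are the diagonal case. Instance $t=1,\dots,T$ is

$$\min_{X\in\mathbb S}\ \langle C_t,X\rangle\quad\text{s.t.}\quad\mathcal A_tX=b_t,\quad X\succeq0,$$

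where $\mathcal A_t$ is surjective and both the program and its dual are strictly feasible. For a target $\mu>0$, its **center** $X_t$ minimizes $f_t(X)=\langle C_t,X\rangle/\mu-\log\det X$ subject to $\mathcal A_tX=b_t$. To **solve** the instance is to find a feasible $\hat X_t\succ0$ at which $f_t$ has Newton decrement at most $1/9$. Such a point is $2n\mu$-optimal [18, §4.2].

We assume that all centers lie in $\mathcal X=\{X:rI\preceq X\preceq RI\}$ with $R$ known, and we write $L=1+\log(nR/r)$. If the dual slacks $\mu X_t^{-1}$ are also at most $RI$, then we may take $r=\mu/R$. All asymptotic notation hides only absolute constants, and proofs are deferred to the Appendix.

### 2.1 Path-following as a base algorithm

For $X,Z\succ0$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $Z^{-1}X$, and define

$$D(X\|Z)=\Big(\sum_i(\sqrt{\lambda_i}-1)^2\Big)^{1/2},\qquad \ell(X\|Z)=\min\big\{\max\{D(X\|Z),1\},\sqrt n\big\}.$$

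We call $\ell$ the **error** of predicting $Z$ when the center is $X$. We also use the distances $\rho_p(X,Z)=\|(\log\lambda_i)_i\|_p$ for $p\in\{1,2\}$; here $\rho_2$ is the Riemannian metric of the barrier [20]. All these quantities are invariant under a common congruence of $X$ and $Z$.

For a self-concordant function $F$, let $\|h\|_v=\langle h,\nabla^2F(v)h\rangle^{1/2}$, with dual norm $\|\cdot\|_v^*$. The routine $\texttt{Path}(F,v_0)$ sets $g=\nabla F(v_0)$ and returns $v_0$ if $g=0$. Otherwise it starts from $(\tau,v)=(1,v_0)$ and repeats the following Newton step until $\tau=0$:

$$\tau\leftarrow\max\Big\{0,\ \tau-\frac5{36\|g\|_v^*}\Big\},\qquad v\leftarrow v-\nabla^2F(v)^{-1}\big(\nabla F(v)-\tau g\big).$$

Given a positive definite $Z\in\mathbb S$, the base algorithm $\texttt{Warm}(Z)$ has two phases:

1. Run $\texttt{Path}(F_1,0)$ on $F_1(y)=-\log\det S(y)-\langle b,y\rangle$, where $S(y)=Z^{-1}-\mathcal A^*y$. At the output $y$, let $S=S(y)$, compute the Newton direction $\Delta y$, and set $X^{(0)}=S^{-1}+S^{-1}(\mathcal A^*\Delta y)S^{-1}$.
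2. Return $\texttt{Path}(f,X^{(0)})$, with $f$ restricted to $\{\mathcal AX=b\}$.

**Theorem 2.1** (c.f. Apps. A.2 and C.1). *If an instance has center $X$ and $\kappa^{-1}X\preceq Z\preceq\kappa X$, then $\texttt{Warm}(Z)$ solves it in*
$$O\big((1+D(X\|Z))\log(2n\kappa)\big)$$
*Newton steps. Conversely, for all positive definite $X,Z\in\mathbb S$ there is an instance with center $X$ on which it takes at least $\ell(X\|Z)/6$ steps.*

Since $D(X\|RI)\le\sqrt n$, the cold start $\texttt{Warm}(RI)$ recovers the usual $O(\sqrt nL)$ bound.

### 2.2 A meta-algorithm for learning the start

Our meta-algorithm moves its prediction toward each new solution. The weight is inversely proportional to $D$ while $D\le\sqrt n$, and to $D^2$ beyond that point, where the cold start takes over.

> **Algorithm 1.** Solve instance 1 with $\texttt{Warm}(RI)$ and set $Z_2=\hat X_1$. For $t=2,\dots,T$:
>
> 1. Alternate the steps of $\texttt{Warm}(Z_t)$ and $\texttt{Warm}(RI)$ until one returns a solution $\hat X_t$.
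> 2. Compute $D_t=D(\hat X_t\|Z_t)$. Set $\eta_t=0$ if $D_t\le1$, and otherwise set $\eta_t=\dfrac{\min\{D_t,\sqrt n\}}{72\sqrt n\,D_t^2}$.
> 3. Set $Z_{t+1}=(1-\eta_t)Z_t+\eta_t\hat X_t$.

The update costs $O(n)$ operations for LPs and one eigenvalue computation for SDPs. Let $N_t$ be the number of Newton steps spent on instance $t$.

**Theorem 2.2** (c.f. App. A.3). *For every sequence of instances and all comparators $U_1,\dots,U_T\in\mathcal X$, let*
$$\Gamma=\sum_{t=1}^T\ell(X_t\|U_t)+\sqrt n\sum_{t=2}^T\rho_1(U_{t-1},U_t)+\sqrt nL\,\ell(X_1\|U_1)^2.$$
*Then Algorithm 1 satisfies*
$$\sum_{t=2}^T\ell(X_t\|Z_t)=O(\Gamma)\qquad\text{and}\qquad\sum_{t=1}^TN_t=O(L\,\Gamma).$$

The guarantee is deterministic, so the instances may be chosen adaptively and the comparators in hindsight. The competitive ratio for $\ell$ depends on neither the dimension nor the accuracy. The last term of $\Gamma$ is at most $n^{3/2}L$.

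We can also compare with the step counts of other solvers. Call a method **short-step** if each step moves its primal iterate by at most one in $\rho_2$. Such a method may know the solution and follow a geodesic to it.

**Corollary 2.1** (c.f. App. B). *Fix $U\in\mathcal X$ and a short-step method that solves instance $t$ from $U$ in $N_t'$ steps. Let $\mathcal O=\{t:X_t\not\preceq4U\}$ be the instances that $U$ underestimates. Then*
$$\sum_{t=1}^TN_t=O\Big(L\sum_{t\notin\mathcal O}(1+N_t')+\sqrt nL\,|\mathcal O|+n^{3/2}L^2\Big).$$

## 3 Linear programming

For LPs we write the centers as vectors $x_t$. The dual slack of variable $i$ is $\mu/x_t(i)$, so a variable near zero is stable in relative terms exactly when its slack is.

### 3.1 Adapting to a small set of unstable variables

**Corollary 3.1** (c.f. App. B). *Let $\sigma\le1$ and $k\ge1$. Suppose there are a set $\mathcal G$ of at least $(1-\delta)T$ instances and a set $V$ of $n-k$ variables such that $x_s(i)\le e^\sigma x_t(i)$ for all $s,t\in\mathcal G$ and $i\in V$. Then the average step count of Algorithm 1 is bounded by (1).*

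The $k$ unstable variables may enter and leave the optimal basis on every instance. The price that we pay for them is necessary.

**Proposition 3.1** (c.f. App. C.2). *For even $k\in[2,n]$ and $\mu\le1/2$, there is a distribution over LPs with $R=1$ and $r=\mu/2$ whose samples satisfy the condition of Corollary 3.1 with $\sigma=\delta=0$. On it, every short-step method whose start is chosen before seeing the instance takes at least $\frac12\sqrt k\log\frac1{2\mu}-1$ steps in expectation.*

For $n\ge16$ and $\mu\le1/n$, this is $\Omega(L\sqrt k)$.

### 3.2 Reweighting provides robustness to outliers

Two natural rules can lose a factor of $\sqrt n$. Let $x_t(1)$ alternate between $1$ and $4n$, with all other coordinates equal to one, and replace every $\lceil\sqrt n\rceil$-th center by $4n\mathbf 1$. The fixed prediction $(4n,1,\dots,1)$ has average error at most two, so Algorithm 1 has average error $O(1)$ as $T\to\infty$.

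In contrast, the previous center has error $\sqrt n$ whenever the first coordinate jumps up. The running mean is at least $\sqrt n$ in every coordinate after the first outlier, so its error is $\Omega(\sqrt n)$ on all later regular instances.

### 3.3 Learning from a sublinear number of samples

**Theorem 3.1** (c.f. Apps. B and C.3). *The following hold for both LPs and SDPs. Let $X$ be the center of a fresh instance.*

1. *Run Algorithm 1 on $T$ i.i.d. instances and draw $Z$ uniformly from $Z_2,\dots,Z_{T+1}$. Then for every $U\in\mathcal X$,*
$$\mathbb E\,\ell(X\|Z)=O\Big(\mathbb E\,\ell(X\|U)+\frac{\sqrt nL}T\,\mathbb E\big[\ell(X\|U)^2\big]\Big).$$
2. *Let $n\ge8$, $1\le k\le n/2$, $r=1$, and $R=4n$. For every randomized rule mapping $T$ samples to a prediction $Z$, there are a distribution and a $U\in\mathcal X$ such that $\ell(X\|U)^2\le k$ almost surely but*
$$\mathbb E\,\ell(X\|Z)=\Omega\big(\sqrt n\min\{1,k/T\}\big).$$

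Thus $O(L\sqrt{nk})$ samples suffice for error $O(\sqrt k)$ whenever some $U$ has mean squared error at most $k$. For $k=o(n)$, any rule needs $\Omega(\sqrt{nk})$ samples.

## 4 Semidefinite programming

The eigenvectors of SDP solutions can change between instances, so there is no fixed basis in which to apply the LP result. Theorem 2.2 does not need one.

**Corollary 4.1** (c.f. App. B). *Let $\sigma\le1$ and $k\ge1$. Suppose there are a set $\mathcal G$ of at least $(1-\delta)T$ instances and a subspace $V\subset\mathbb R^n$ of codimension $k$ such that*
$$v^\top X_sv\le e^\sigma v^\top X_tv\qquad\text{for all }s,t\in\mathcal G,\ v\in V.$$
*Then the average step count of Algorithm 1 is bounded by (1).*

This condition leaves order $nk$ entries of each solution free to vary, yet only $\sqrt k$ appears in the bound. By Theorem 3.1, the worst-case sample complexity is also the same as for LPs, up to the factor $L$.

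## 5 Conclusion and limitations

We have shown that warm starts for IPMs can be learned online and efficiently, with step counts determined by how much the solutions vary. Our guarantee is multiplicative, its constants are large, and we have not tested the method experimentally. The lower bounds concern our solver, short-step methods, and the error $\ell$; they do not rule out faster long-step methods. It remains open to handle barriers other than the log-determinant and to compete with several starts when the instances form unlabeled clusters.

## A Structural results

### A.1 Properties of the prediction error

Let $B(X\|Z)=\sum_i(\lambda_i-1-\log\lambda_i)$ be the Bregman divergence of $-\log\det$.

**Lemma A.1.** *Let $X,Y,Z\succ0$, and let all matrix factors be square.*

*(a) If $KK^\top=Z$, then $D(X\|Z)=\min\{\|K^{-1}M-I\|_F:MM^\top=X\}$. Moreover, $W=K^{-1}XK^{-\top}$ satisfies $\sum_i(\sqrt{W_{ii}}-1)^2\le D(X\|Z)^2$.*

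*(b) $1+D(X\|Z)\le(1+D(X\|Y))(1+D(Y\|Z))$.*

*(c) If $Z\preceq\kappa X$ with $\kappa\ge1$, then $D(X\|Z)^2\le B(X\|Z)\le(2+\log\kappa)D(X\|Z)^2$.*

*(d) If $\|Y^{1/2}Z^{-1}Y^{1/2}-I\|_F\le\frac12$, then $B(X\|Z)\le2B(X\|Y)+1$.*

*Proof.* (a) The matrices $K^{-1}M$ are exactly those of the form $W^{1/2}O$ with $O$ orthogonal. The quantity $\|W^{1/2}O-I\|_F^2=\operatorname{tr}W+n-2\operatorname{tr}(W^{1/2}O)$ is minimized at $O=I$, where it equals $D^2$. The second claim holds because row $i$ of $W^{1/2}$ has length $\sqrt{W_{ii}}$.

(b) Choose a factor $M$ of $Y$ that is optimal for $K$, and a factor $M'$ of $X$ that is optimal for $M$. Then $K^{-1}M'=(I+E)(I+E')$ with $\|E\|_F=D(Y\|Z)$ and $\|E'\|_F=D(X\|Y)$. Expand the product and apply (a).

(c) For $s=\sqrt\lambda$ we have $\lambda-1-\log\lambda=(s-1)^2+2(s-1-\log s)$. The last bracket is nonnegative, and it is at most $(s-1)^2/2$ when $s\ge1$. When $s<1$, it equals $\sum_{j\ge2}(1-s)^j/j\le(1-s)^2(\frac12+\log\frac1s)$. Sum over the eigenvalues, which are at least $1/\kappa$.

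(d) By congruence take $Y=I$ and $Z^{-1}=I+E$. Then
$$B(X\|Z)+B\big(X\|(I-E)^{-1}\big)=2B(X\|I)-\log\det(I-E^2).$$
The second term on the left is nonnegative, and $-\log\det(I-E^2)\le\frac43\|E\|_F^2\le1$. ∎

### A.2 Path-following

We use the following facts [18, §4.1] about a closed convex $F$ with positive definite Hessian that is self-concordant, meaning $|\nabla^3F(v)[h,h,h]|\le2\|h\|_v^3$. They apply to $F_1$, to $f$, and to their linear perturbations.

- **(F1)** If $\|w-v\|_v=a<1$, then $w$ is in the domain and $(1-a)\|h\|_v\le\|h\|_w\le\|h\|_v/(1-a)$ for all $h$.
- **(F2)** If the Newton decrement $a=\|\nabla F(v)\|_v^*$ is less than one, then the minimizer $v_*$ satisfies $\|v-v_*\|_v\le a/(1-a)$. The decrement after a Newton step is at most $(a/(1-a))^2$.

**Lemma A.2.** *Suppose $F$ has minimizer $v_*$ and Bregman divergence $B_F$. Let $\beta$ be the minimum and $J$ the sum of $B_F(v_0\|v_*)$ and $B_F(v_*\|v_0)$. Then $\texttt{Path}(F,v_0)$ returns a point with decrement at most $1/9$ within $1+9\sqrt{(1+\beta)\log(1+J)}$ steps.*

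*Proof.* Assume $g\ne0$. Both $F$ and $F-\langle g,\cdot\rangle$ have unique minimizers and so are coercive. Hence $F-\tau\langle g,\cdot\rangle$ has a minimizer $v(\tau)$ for each $\tau\in[0,1]$, and $\dot v=\nabla^2F^{-1}g$. Let $\nu(\tau)=\|\dot v\|_{v(\tau)}=\|g\|^*_{v(\tau)}$ be the speed of this path. Since $(\nu^2)'=-\nabla^3F[\dot v,\dot v,\dot v]$, the function $1/\nu$ is 1-Lipschitz.

The routine maintains $\|\nabla F(v)-\tau g\|_v^*\le1/9$. Indeed, decreasing $\tau$ raises this quantity to at most $1/4$, and the Newton step restores the bound by (F2). Thus $\|v-v(\tau)\|_v\le1/8$, and (F1) gives $\|g\|_v^*\le\frac87\nu(\tau)$. Every step but the last therefore decreases $\tau$ by some $h\ge\frac{35}{288\nu(\tau)}$, so
$$\int_{\tau-h}^\tau\nu\ \ge\int_0^h\frac{du}{1/\nu(\tau)+u}\ge\log\frac{323}{288}>\frac19.$$
The number of steps is thus at most $1+9\int_0^1\nu$.

To bound this length, note that $\frac d{d\tau}\langle g,v(\tau)\rangle=\nu^2$ and $\frac d{d\tau}F(v(\tau))=\tau\nu^2$. Integrating,
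$$B_F(v_0\|v_*)=\int_0^1\tau\nu^2,\qquad B_F(v_*\|v_0)=\int_0^1(1-\tau)\nu^2,\qquad J=\int_0^1\nu^2.$$
Cauchy–Schwarz with the weight $\tau+1/J$ or $1-\tau+1/J$ now gives $(\int_0^1\nu)^2\le(1+\beta)\log(1+J)$. ∎

*Proof of the upper bound in Theorem 2.1.* Let $\bar X$ minimize $B(\cdot\|Z)$ over the feasible set. It exists because the sublevel sets of $B(\cdot\|Z)$ are compact subsets of the positive definite cone. Optimality gives $\bar X^{-1}=Z^{-1}-\mathcal A^*\bar y$ for some $\bar y$, and this $\bar y$ minimizes $F_1$ since $\nabla F_1(y)=\mathcal AS(y)^{-1}-b$. As $\langle\mathcal A^*\bar y,X-\bar X\rangle=0$, we have the Pythagorean identity
$$\beta:=B(X\|Z)=B(X\|\bar X)+B(\bar X\|Z).\tag{2}$$

We first bound the logarithmic factors. We have $\beta\le n\kappa$, so $\omega=(1+\sqrt\beta)^2\le4n\kappa$. By (2) and Lemma A.1(c), $X\preceq\omega\bar X$ and $\bar X\preceq\omega Z$. Hence $X$, $\bar X$, and $Z$ are pairwise within a factor $\omega\kappa$ in the semidefinite order. If two matrices are within a factor $q$, their two Bregman divergences sum to $\sum_i(\lambda_i+\lambda_i^{-1}-2)\le nq$.

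In the first phase, the two Bregman divergences of $F_1$ between $0$ and $\bar y$ are $B(\bar X\|Z)\le\beta$ and $B(Z\|\bar X)$. By Lemma A.2, this phase takes $O(\sqrt{(1+\beta)\log(2n\kappa)})$ steps.

At its output, Newton's equation reads $\mathcal A(S^{-1}(\mathcal A^*\Delta y)S^{-1})=b-\mathcal AS^{-1}$, so $\mathcal AX^{(0)}=b$. The decrement bound and (F2) give
$$\|S^{1/2}X^{(0)}S^{1/2}-I\|_F\le\tfrac19,\qquad\|S^{-1/2}\bar X^{-1}S^{-1/2}-I\|_F\le\tfrac18.$$
So $X^{(0)}$ is positive definite and within a factor of two of $\bar X$. The inverses of $S^{1/2}X^{(0)}S^{1/2}$ and $S^{-1/2}\bar X^{-1}S^{-1/2}$ are within $1/7$ of $I$ in Frobenius norm. We can therefore apply Lemma A.1(d) from $\bar X$ to $S^{-1}$, and again from $S^{-1}$ to $X^{(0)}$. Together with (2), this gives $B(X\|X^{(0)})\le4\beta+3$.

The Bregman divergence of $f$ is $B$, so by Lemma A.2 the second phase also takes $O(\sqrt{(1+\beta)\log(2n\kappa)})$ steps. Finally, $\beta\le(2+\log\kappa)D(X\|Z)^2$ by Lemma A.1(c). ∎

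### A.3 Main structural result

Our potential is twice the S-divergence,
$$P(Z,U)=2\log\det\tfrac{Z+U}2-\log\det Z-\log\det U.$$
It is congruence-invariant, and it is nonnegative by concavity of $\log\det$.

**Lemma A.3.** *We have $|P(Z,U')-P(Z,U)|\le\rho_1(U,U')$. If $\kappa^{-1}Z\preceq U\preceq\kappa Z$, then also $P(Z,U)\le(2+\log\kappa)\,\ell(Z\|U)^2$.*

*Proof.* Take $U=I$ and $U'=e^W$. Then
$$\tfrac d{d\tau}P(Z,e^{\tau W})=\big\langle W,\ 2e^{\tau W/2}(Z+e^{\tau W})^{-1}e^{\tau W/2}-I\big\rangle.$$
The second matrix has operator norm at most one, and the trace norm of $W$ is $\rho_1(U,U')$. This proves the first claim.

Since $P(Z,Z)=0$, it follows that $P(Z,U)\le n\log\kappa$. The inequality $2\log\frac{1+\lambda}2\le\lambda-1$ also gives $P(Z,U)\le B(Z\|U)$. Combine these two bounds with Lemma A.1(c). ∎

The next lemma is the core of the analysis. Its first bound gives progress when the comparator predicts much better than we do, and its second limits the damage in all other cases.

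**Lemma A.4.** *Let $X\succ0$ and $U=\operatorname{diag}(s_i^2)$ with $s_i>0$, and set $G=\operatorname{diag}(g_i)$ with $g_i=\frac{1-s_i^2}{1+s_i^2}$. Write $D=D(X\|I)$ and $D_*=D(X\|U)$. Then*
$$\langle G,X-I\rangle\le-\tfrac12D^2+2D_*^2,\tag{3}$$
$$\langle G,X-I\rangle\le D^2+2D\min\{\sqrt n,\tfrac32(D+D_*)\}.\tag{4}$$

*Proof.* By Lemma A.1(a), there is an $M$ with $MM^\top=X$ and $\|U^{-1/2}M-I\|_F=D_*$, and it satisfies $\|M-I\|_F\ge D$. Let $m_i$ be its $i$-th row, so that $\|m_i\|^2=X_{ii}$. Set $p_i=m_i-e_i$ and $q_i=m_i/s_i-e_i$. Then
$$(1-s_i)(m_i+e_i)=-(1+s_i)p_i+2s_iq_i.$$
Take the inner product with $p_i$, multiply by $\frac{1+s_i}{1+s_i^2}$, and apply Young's inequality:
$$\begin{aligned}g_i(X_{ii}-1)&=\frac{-(1+s_i)^2\|p_i\|^2+2s_i(1+s_i)\langle p_i,q_i\rangle}{1+s_i^2}\\&\le\frac{-\frac12(1+s_i)^2\|p_i\|^2+2s_i^2\|q_i\|^2}{1+s_i^2}\le-\tfrac12\|p_i\|^2+2\|q_i\|^2.\end{aligned}$$
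Summing over $i$ proves (3).

For (4), write $X=(I+E)^2$ with $E$ symmetric and $\|E\|_F=D$. Since $|g_i|\le1$, we have
$$\langle G,X-I\rangle=\langle G,E^2+2E\rangle\le D^2+2D\|G\|_F,\qquad\|G\|_F\le\sqrt n.$$
It remains to show that $\|G\|_F\le\frac32(D+D_*)$. Let $\alpha_i=\sqrt{X_{ii}}$, $\alpha_i'=\alpha_i/s_i$, and $d_i=|\alpha_i-1|+|\alpha_i'-1|$. Lemma A.1(a) gives $\|d\|_2\le D+D_*$. Moreover,
$$|g_i|=\frac{|\alpha_i^2-\alpha_i'^2|}{\alpha_i^2+\alpha_i'^2}\le\frac{2|\alpha_i-\alpha_i'|}{\alpha_i+\alpha_i'}.$$
If $d_i\le2/3$, this is at most $2d_i/(2-d_i)\le\frac32d_i$. Otherwise $|g_i|\le1\le\frac32d_i$. ∎

**Lemma A.5.** *Let $Z^+$ be the result of updating $Z$ with $X$ as in Algorithm 1. Then for every $U\succ0$,*
$$\ell(X\|Z)\le126\,\ell(X\|U)+576\sqrt n\,\big(P(Z,U)-P(Z^+,U)\big).$$

*Proof.* The update commutes with congruences, so assume that $Z=I$ and $U$ is diagonal. Use the notation of Lemma A.4, and write $\ell=\ell(X\|I)$ and $\ell_*=\ell(X\|U)$. If $D\le1$, then $Z^+=Z$ and $\ell=1\le\ell_*$, so the claim holds.

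Otherwise $\ell=\min\{D,\sqrt n\}$ and $\eta=\gamma\ell/D^2\le1/72$, where $\gamma=1/(72\sqrt n)$. Let $\Delta P=P(Z^+,U)-P(Z,U)$. We must show that $\ell+8\Delta P/\gamma\le126\ell_*$.

Bound the concave term of $P$ by its linearization, and use $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$ in the convex term. Since $\|X-I\|_F\le2D+D^2\le3D^2$ and $9\gamma\ell\le1/8$, we obtain
$$\Delta P\le\eta\langle G,X-I\rangle+\eta^2\|X-I\|_F^2\le\frac{\gamma\ell}{D^2}\langle G,X-I\rangle+\frac{\gamma\ell}8.$$

If $D\ge3D_*$, then (3) gives $\langle G,X-I\rangle\le-D^2/4$. Hence $\ell+8\Delta P/\gamma\le0$.

If $D<3D_*$, then $\ell\le3\ell_*$ and the minimum in (4) is at most $6\ell_*$. Using $\ell\le D$, we get $\Delta P/\gamma\le\frac98\ell+12\ell_*$. Hence $\ell+8\Delta P/\gamma\le10\ell+96\ell_*\le126\ell_*$. ∎

*Proof of Theorem 2.2.* By (F2), $\|\hat X_t^{-1/2}X_t\hat X_t^{-1/2}-I\|_F\le1/8$, so both $D(X_t\|\hat X_t)$ and $D(\hat X_t\|X_t)$ are at most $1/7$. By Lemma A.1(b), the errors $\ell(X_t\|Y)$ and $\ell(\hat X_t\|Y)$ are then within a factor of three for every $Y\succ0$. Also, every $\hat X_t$, and therefore every $Z_t$, lies between $\frac r2I$ and $2RI$.

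Apply Lemma A.5 to $(\hat X_t,Z_t,U_t)$ and sum over $t\ge2$. Lemma A.3 gives $P(Z_t,U_t)\le P(Z_t,U_{t-1})+\rho_1(U_{t-1},U_t)$, so the potentials telescope:
$$\sum_{t=2}^T\ell(\hat X_t\|Z_t)\le126\sum_{t=2}^T\ell(\hat X_t\|U_t)+576\sqrt n\Big(P(\hat X_1,U_1)+\sum_{t=2}^T\rho_1(U_{t-1},U_t)\Big).$$
Lemma A.3 with $\kappa=2R/r$ gives $P(\hat X_1,U_1)=O(L\,\ell(X_1\|U_1)^2)$, which proves the first claim.

Applying Theorem 2.1 to both interleaved runs gives $N_t=O(L\,\ell(X_t\|Z_t))$ for $t\ge2$. Since $N_1=O(\sqrt nL)$ and $\Gamma\ge\sqrt n$, the second claim follows. ∎

## B Applications

*Proof of Corollary 2.1.* A solution is within $\rho_2$-distance one of the center, so $\rho_2(X_t,U)\le1+N_t'$. For $\lambda\le4$, the mean value theorem gives $|\sqrt\lambda-1|\le|\log\lambda|$. Hence $\ell(X_t\|U)\le1+N_t'$ for $t\notin\mathcal O$. Apply Theorem 2.2 with $U_t=U$, bounding all other errors by $\sqrt n$. ∎

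*Proof of Corollaries 3.1 and 4.1.* The first is the special case of the second in which $V$ is a coordinate subspace. If $\mathcal G$ is empty, the cold-start bound suffices. Otherwise fix $s\in\mathcal G$ and use an orthonormal basis whose first $n-k$ vectors span $V$. In block form, let $U=\operatorname{diag}((X_s)_{11},RI_k)\in\mathcal X$.

For $t\in\mathcal G$, the matrix $W=U^{-1/2}X_tU^{-1/2}$ satisfies $e^{-\sigma}I\preceq W_{11}\preceq e^\sigma I$ and $W_{22}\preceq I$. It has the factor
$$M=\begin{pmatrix}W_{11}^{1/2}&0\\W_{21}W_{11}^{-1/2}&(W_{22}-W_{21}W_{11}^{-1}W_{12})^{1/2}\end{pmatrix}.$$
The first $n-k$ rows contribute at most $n(e^{\sigma/2}-1)^2\le\sigma^2n$ to $\|M-I\|_F^2$. Each remaining row has length at most one and a nonnegative diagonal entry, so it contributes at most two. By Lemma A.1(a), $D(X_t\|U)^2\le\sigma^2n+2k$. Apply Theorem 2.2 with $U_t=U$, bounding the errors outside $\mathcal G$ by $\sqrt n$. ∎

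*Proof of Theorem 3.1, part 1.* Apply Theorem 2.2 to $T+1$ i.i.d. instances with $U_t=U$. Each $Z_t$ depends only on earlier instances, so $\mathbb E\,\ell(X_t\|Z_t)=\mathbb E\,\ell(X\|Z_t)$. Take expectations and divide by $T$. ∎

## C Lower bounds

### C.1 Tightness of the prediction error

*Proof of the converse in Theorem 2.1.* Let $N\ge1$ be the number of steps of $\texttt{Warm}(Z)$, including the one that computes $X^{(0)}$. Regard $S(y)^{-1}$ as the primal iterate of the first phase. Every step has local norm at most $1/4$, so it moves the iterate by at most one in $\rho_2$. The iterates start at $Z$ and pass within distance one of both $\bar X$ and $X$. Therefore
$$N+1\ge\max\{\rho_2(\bar X,Z),\rho_2(X,Z)\}.$$

By a blockwise congruence, take $Z=I$ and $X=\operatorname{diag}(\lambda)$. Use the objective $C=\mu X^{-1}$, so that $X$ is the center whenever it is feasible. Let $\mathcal I=\{i:\lambda_i>4\}$ and $m=\sum_{i\in\mathcal I}\lambda_i$. Then $D(X\|Z)^2\le\rho_2(X,Z)^2+m$, which settles the case $\mathcal I=\emptyset$.

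Otherwise choose $Q\supseteq\mathcal I$ of size $\min\{n,\lfloor m/4\rfloor\}$. Impose the single constraint that the diagonal entries in $Q$ sum to $\sum_{i\in Q}\lambda_i$. The projection $\bar X$ is diagonal, equal to one outside $Q$ and to a common value of at least $m/|Q|\ge4$ on $Q$. Thus $\rho_2(\bar X,Z)^2\ge|Q|\ge\min\{n,m\}/8$. It follows that $\min\{D(X\|Z)^2,n\}\le9(N+1)^2$, and so $\ell(X\|Z)\le6N$. ∎

### C.2 Short-step methods

*Proof of Proposition 3.1.* Split the first $k$ variables into pairs, constrain each pair to sum to one, and fix every other variable at one. In each pair, give cost one to a uniformly random member and cost zero to the other.

At the center, the costly member takes the value $x<1/2$ that solves $1/x-1/(1-x)=1/\mu$, so $x\in[\mu/2,\mu]$. Reversing all the random choices preserves the distribution and moves the center by at least $\sqrt k\log\frac1{2\mu}$ in $\rho_2$. By the triangle inequality, any start chosen independently of the instance is at least half this far from the center in expectation. A solution lies within distance one of the center, and each step covers distance at most one. ∎

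### C.3 Sample complexity

*Proof of Theorem 3.1, part 2.* Draw a uniformly random set $H\subset[n]$ of size $k$, and let $p=\min\{1,k/(2T)\}$. The center $X=\operatorname{diag}(x)$ is the identity with probability $1-p$. With probability $p$, one uniformly random coordinate in $H$, which we call the spike, is raised to $4n$. The instance has objective $\mu X^{-1}$ and constrains the trace to equal $\operatorname{tr}X$, so it reveals nothing beyond $X$. The diagonal matrix $U$ that equals $4n$ on $H$ and one elsewhere has $\ell(X\|U)^2\le k$.

Given the learner's output $Z$, let $z_i=1/(Z^{-1})_{ii}$. Since $D(X\|Z)=D(Z^{-1}\|X^{-1})$, Lemma A.1(a) gives
$$D(X\|Z)^2\ge\sum_i\big(\sqrt{x_i/z_i}-1\big)^2.$$

Let $\mathcal E$ be the event that the fresh instance has a spike that did not occur in the sample. Then $\Pr(\mathcal E)=p(1-p/k)^T\ge p/2$. Condition on the sample, on $Z$, and on $\mathcal E$. By symmetry, the spike is uniform over the unseen coordinates, of which there are at least $n/2$. There are two cases.

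- At least $n/4$ coordinates have $z_i\ge2$. Then at least $n/8$ of them have $x_i=1$, so $D(X\|Z)^2\ge(1-1/\sqrt2)^2\,n/8$.
- Fewer than $n/4$ coordinates have $z_i\ge2$. Then with probability at least $1/2$ the spike has $z_i<2$, which gives $D(X\|Z)\ge\sqrt{2n}-1\ge\sqrt n$.

Hence $\mathbb E\,\ell(X\|Z)=\Omega(p\sqrt n)$ on average over $H$, and so the same bound holds for some fixed $H$. ∎
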